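# Predicting as Well as the Best Adaptive Window in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliding-window method predicts the next value of a stream by averaging recent values. Such methods differ only in when they drop old ones. We study how well one forecaster can compete with all of them at once. The data are an arbitrary sequence of $T$ numbers in $[0,1]$, and the loss is squared error. The competitor is any sequence of nonempty windows whose left end never moves back, chosen after seeing the whole stream. It may change its length $n_t$ at every step, and we measure it only by its *turnover* $V=\sum_t 1/n_t$.

We prove that the minimax regret is $\Theta\big(V\ln^{3/4}(eT/V)\big)$ for large $T$ and all $V$ between a constant multiple of $\ln T$ and $T$. A single forecaster attains the upper bound for every $V$. The best bound we know to follow from earlier work is $\tilde O(T^{1/3}V^{2/3})$.

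The optimal forecaster comes from a minimax argument and is not efficient. We also give an explicit one, with no parameters, that has regret $O(V\ln^2T)$. At time $t$ it uses $O(\log t)$ memory words and $O(\log^2t)$ operations.

**Keywords:** Data Streams, Concept Drift, Adaptive Windowing, Minimax Regret

## 1 Introduction

A learner facing time-changing data has to decide how much of the past to keep. Bifet and Gavaldà [4] proposed to make this decision online. Their algorithm `ADWIN` lets a window grow until a statistical test finds a change inside it, and then drops old items. They argued that for some patterns of change, such as a constant slope, the window settles at the best length up to a constant factor.

This leaves a natural question. On a given stream, some way of growing and cutting the window predicts better than every other. How close to it can an online method come, with no assumption on the stream?

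The competitor here is strong. It covers fixed windows, `ADWIN` with its confidence value tuned afterwards, and every change detector that cuts a window and averages what remains. It also covers windows that are trimmed at each step with knowledge of the next value. There are exponentially many such policies, and they have no bounded number of switches.

We answer the question for squared error. One forecaster matches the total loss of every policy, with leading constant one, up to an additive $O(\ln^{3/4}(eT/V))$ per unit of turnover (Theorem 3.1). No forecaster does better, even on fair coin flips (Theorem 4.1). With $O(\ln^2T)$ per unit instead, the guarantee is met in logarithmic memory, without storing any window (Theorem 3.2).

Two ideas explain the result. The first is a conservation law. A window can steer its average only by dropping items that differ from that average, and it paid for those differences when the items arrived. Steering with real structure in the data therefore brings little gain.

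The second idea concerns steering with noise. The gain is then a sum of products (old noise) × (new noise) over the region under a monotone staircase. The maximum of this sum produces the exponent $3/4$.

## 2 Comparison with Previous Work

Most guarantees for adaptive windows assume independent samples. Komiyama, Fouché and Honda [11] bound the total error of `ADWIN` under abrupt and gradual change. Baby and Wang [2] and Gafni, Iyengar and Zeevi [6] give nearly minimax restart rules for means of bounded variation and for piecewise constant means. Mazzetto and Upfal [15] and Huang and Wang [10] select windows for general learning problems. These results bound the error through some measure of drift, up to multiplicative factors. The last two treat more general losses than we do.

For arbitrary sequences, switching bounds [8, 9] charge a logarithmic amount whenever the comparator changes. The same holds when the experts are window lengths, as in the recent work of Liu and Hsieh [14]. A policy may change both its length and its left end a linear number of times, and these bounds are then vacuous.

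The closest result is the dynamic regret bound of Baby and Wang [3], which is $\tilde O(T^{1/3}P^{2/3})$ against comparators of total variation $P\ge1$. The averages of a policy have total variation at most $2V$, so this gives a cost of about $(T/V)^{1/3}$ per unit of turnover. We replace that power by a logarithm with the exact exponent.

Several of our tools are borrowed. The conservation law rests on Welford's update formula [19]. We use minimax duality as in [1], and the efficient forecaster is an instance of defensive forecasting [18].

The exponent $3/4$ is that of up-right matching, due to Shor [16] and Leighton and Shor [12]. Our multiscale approximation of staircases follows the ideas of that literature; see [5, 17]. Those theorems concern independent points in the plane. Our noise is a product of two martingale difference sequences, so we prove both bounds directly. One step adapts the iterated-logarithm bound on square variation; see [13].

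## 3 Competing with Windows of Varying Length

### 3.1 Setting

At each time $t=1,\dots,T$, where $T\ge2$, the forecaster outputs $y_t\in[0,1]$ and then sees $x_t\in[0,1]$. Nothing is assumed about how the $x_t$ are produced.

A *policy* is a sequence of integers $a_2\le a_3\le\dots\le a_T$ with $1\le a_t<t$. Its window at time $t$ is $W_t=\{a_t,\dots,t-1\}$, of length $n_t=t-a_t$. Its prediction $m_t$ is the average of $x_s$ over $s\in W_t$. Define

$$\mathrm{Reg}(a)=\sum_{t=2}^T\big[(y_t-x_t)^2-(m_t-x_t)^2\big],\qquad V(a)=\sum_{t=2}^T\frac1{n_t}.$$

The turnover $V$ grows by about one each time the window doubles or renews its contents. Always $\ln T\le V<T$. We write

$$\psi(V)=V\ln^{3/4}(eT/V),$$

which is increasing on $(0,T]$.

A *block* is a set of times $\{(k-1)2^j+1,\dots,k2^j\}$. If a block $J$ does not start at time 1, then $J^-$ is the preceding block of the same length, and $c_J$ is the average of the forecasts $y_s$ over $J^-$. We fix $\eta=1/144$.

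### 3.2 The optimal forecaster

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every $T$, some deterministic forecaster satisfies*

$$\mathrm{Reg}(a)\le C\,\psi(V(a))$$

*for every $x\in[0,1]^T$ and every policy $a$.*

The proof is in Appendices A and B. Since the bound holds for all policies at once, $a$ may depend on the entire sequence.

Two cases show its size. Under gradual change, a good policy keeps its length near some $w\le T/\ln T$ while adjusting it freely. Then $V$ is of order $T/w$, and the regret is $O((T/w)\ln^{3/4}(ew))$. For $w=T^{2/3}$ this is $T^{1/3}\ln^{3/4}T$, where [3] gives $T^{5/9}$.

Under sudden change, a policy may cut its window to a single item. Each cut adds at most $\ln(eT)$ to the turnover while the window regrows. For policies that only restart, switching bounds are already sharper than ours. Theorem 3.1 covers every mixture of the two behaviours.

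### 3.3 Reducing time and memory

The forecaster `BETWIN` attaches three *tests* to every block $J$ that does not start at time 1. Let $v_J$ be the last time of $J$, and let $\tau_J=\ln(24v_J^3)$. The tests are the functions

$$h(y)=\sqrt{\tau_J/|J|},\qquad h(y)=-\sqrt{\tau_J/|J|},\qquad h(y)=\eta\,(c_J-y).$$

Each test has a capital $K_h$, initially $v_J^{-3}$, and is *active* at the times in $J$. Summing over the active tests, put

$$g(y,x)=\frac{\sum_hK_h\exp\big(h(y)(x-y)-h(y)^2/8\big)}{\sum_hK_h}.$$

```
BETWIN
1  output y_1 = 1/2 and read x_1
2  for each t > 1
3      if g(0,1) <= g(0,0) then y_t <- 0
4      else if g(1,0) <= g(1,1) then y_t <- 1
5      else bisect on the sign of g(y,1) - g(y,0) until reaching
            a point y_t with max(g(y_t,0), g(y_t,1)) <= 1 + 1/t^2
6      output y_t and read x_t
7      multiply each active K_h by exp(h(y_t)(x_t - y_t) - h(y_t)^2/8)
```

*Figure 1: Forecaster `BETWIN`.*

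**Theorem 3.2.** *Suppose a word holds a real number and elementary functions take unit time. Then `BETWIN` has the following properties.*

1. *At time $t$ it uses $O(\log t)$ words and $O(\log^2t)$ operations.*
2. *For every $T$, every $x\in[0,1]^T$ and every policy $a$, it has $\mathrm{Reg}(a)=O(V(a)\ln^2T)$.*

The proof is in Appendices A and C.

## 4 Lower Bounds

**Theorem 4.1.** *There are absolute constants $c,C_1,T_0>0$ such that the following holds whenever $T\ge T_0$ and $C_1\ln T\le V\le T$. If the $x_t$ are independent fair bits, then every forecaster, even a randomized one, has*

$$\mathbb E\max_{a:\,V(a)\le V}\mathrm{Reg}(a)\ge c\,\psi(V).$$

The proof is in Appendix D. Together with Theorem 3.1, this determines the minimax regret up to a constant factor.

It is essential that dropped items never return.

**Proposition 4.2.** *Let $T=3M$, and remove the requirement that $a_t$ be nondecreasing. Then on some stream, every forecaster has regret at least $M/256-2$ against a window sequence of turnover $O(\ln T)$. The stream may depend on the forecaster.*

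*Proof.* Take $M$ ones, then $M$ zeros, then $M$ independent uniform values from $\{1/8,1/4\}$. Any forecaster has expected loss at least $M/256$ on the last part.

On the first two parts, a growing window with one restart loses 1 in total. At a time $t$ in the last part, the window starting at $M+1$ has average at most $1/8$, and the window starting at 1 has average at least $1/3$. Between these, moving the left end by one changes the average by at most $1/M$. So some window of length at least $M$ predicts $x_t$ within $1/M$. ∎

## 5 Example: One Window per Statistic

In [4], a Naïve Bayes predictor keeps a separate adaptive window for each count, so that different statistics can change at different speeds. The same design applies to the class frequencies at the leaves of a fixed decision tree.

Run one copy of `BETWIN` per statistic, on the values that reach it. No copy needs to know how many values it will receive. Compare this with a table in which statistic $i$ has its own policy, chosen in hindsight, with turnover $V_i$. By Theorem 3.2, the total squared prediction error of the copies exceeds that of the table by $O(\ln^2T\sum_iV_i)$.

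## 6 Conclusions

For bounded data and squared error, not knowing the best way to slide a window costs $\Theta(\ln^{3/4}(eT/V))$ per unit of turnover, in the range of Theorem 4.1. A polylogarithmic cost is possible in logarithmic memory.

We have not optimized constants or run experiments. We do not know whether an efficient forecaster attains the exponent $3/4$. Nor do we know which other losses and window-based learners admit such a theorem.

## A Appendix: A Bound Valid for Every Forecaster

We write $\lesssim$ for inequality up to an absolute constant.

For the upper bounds we may assume that $T$ is a power of two. Otherwise, append zeros up to the next power of two, and let the policy drop all original items as soon as it holds one of the zeros. It loses at most 1 on the appended part, and its turnover grows by $O(\ln T)=O(V)$.

Fix $x$, $y$ and a policy. Let $\xi_t=x_t-y_t$ and $\xi(K)=\sum_{t\in K}\xi_t$. Write $m_t=p_t+q_t$, where $p_t$ and $q_t$ are the averages of $y$ and $\xi$ over $W_t$. Put $B=\sum_{t\ge2}(y_t-p_t)^2$.

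The regret at time $t$ is $2\xi_t(m_t-y_t)-(m_t-y_t)^2$, and $(m_t-y_t)^2\ge\frac12(p_t-y_t)^2-q_t^2$. Hence

$$\mathrm{Reg}\le2\sum_{t\ge2}\xi_t(m_t-y_t)-\frac B2+\sum_{t\ge2}q_t^2.\tag{A.1}$$

### A.1 The conservation law

Pass from $W_t$ to $W_{t+1}$ by *adding* item $t$ and then *dropping* items one at a time. The history starts at $W_2=\{1\}$ and ends with the addition of $T$.

Each operation $o$ relates two windows that differ in one item $s(o)$. Let $n(o)\ge2$ be the size of the larger window. Let $p(o)$ and $q(o)$ be the averages of $y$ and $\xi$ over the smaller one. The operation changes the two averages by

$$\pm\frac{y_{s(o)}-p(o)}{n(o)}\qquad\text{and}\qquad\pm\frac{\xi_{s(o)}-q(o)}{n(o)},\tag{A.2}$$

with the plus sign for additions. Call $(y_{s(o)}-p(o))^2$ the *energy* of $o$.

**Lemma A.1.** *The total energy of all operations is at most $3B$.*

*Proof.* Consider the sum of squared deviations of $y$ from its average over the window. By Welford's formula, an operation changes it by $\pm(1-1/n(o))$ times the energy. This sum starts at zero and is never negative. The additions have total energy $B$, so the drops have at most $2B$. ∎

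### A.2 Cells

Set $n_1=1$ and $\rho(s)=\min_t(n_t+|t-s|)$. Then $\rho$ is 1-Lipschitz and $\rho(s)\le n_s$.

Call a block $I$ *marked* if $\min_I\rho\le4|I|$. Every ancestor of a marked block is marked, and so is every block starting at time 1. Starting from $[1,T]$, halve every marked block of length above one. The resulting blocks are the *cells*. A cell is *free* if it is unmarked. All other cells are single times.

Two cells form a *pair* $(L,R)$ if $R$ is free and some item of $L$ is dropped between the additions of two items of $R$. Let $d(L,R)$ be the length of the smallest interval containing both, and put $\omega(L,R)=|L||R|/d(L,R)^2$.

**Lemma A.2.**

1. *The number $N$ of cells satisfies $N\lesssim V$.*
2. *If $R$ is free, then $n_t>3|R|$ on $R^-\cup R$. Each time lies in $R^-\cup R$ for at most four free cells.*
3. *If a window $W$ occurs before the last addition, then every cell meeting $W$ has length at most $\max(1,|W|/2)$.*
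4. *In a pair, $L$ precedes $R$. The pairs can be listed so that both coordinates are nondecreasing. Over pairs, $\sum_L\omega\le1$ for each $R$, and $\sum_R\sqrt\omega\lesssim1$ for each $L$.*

*Proof.* (1) A marked block $I$ has a time $t$ with $n_t+\mathrm{dist}(t,I)\le4|I|$. Windows grow by at most one per step. So $n_s\le10|I|$ throughout the block five places after $I$, if it exists. The number of marked blocks of length $2^j$ is therefore at most

$$5+2^{-j}\,\#\{s:n_s\le10\cdot2^j\}.$$

Summing over $j$ gives $O(\ln T+V)=O(V)$.

(2) A free cell is unmarked and its parent is marked. The Lipschitz property gives $3|R|<\rho\le11|R|$ on $R^-\cup R$. A given time thus allows at most two values of $|R|$, and two cells of each length.

(3) Such a $W$ ends at some $t-1$ and contains $W_t$. So $\rho\le2|W|$ on $W$.

(4) The first claim follows from (2), and the second from listing the drops in order. For fixed $R$,

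$$\sum_L\frac{|L|}{d(L,R)^2}\le\sum_{k\ge1}\frac1{(|R|+k)^2}\le\frac1{|R|}.$$

For the last claim, consider a free cell of length $\ell$ starting at $r$. Since $\rho(r)\le11\ell$, all items before $r-11\ell$ are gone by time $r+11\ell$. Suppose $L$ were paired with 25 cells of length $\ell$. Applying this remark to the 13th shows that $L$ is gone before the 25th begins, a contradiction. So $L$ has at most 24 partners of each length. Finally, $\sqrt\omega\le\sqrt{|L||R|}/(|L|+|R|)$, which has a bounded sum over the lengths. ∎

### A.3 Reduction to three statistics

For a block $J$, let $\mathrm{osc}(J)$ be the maximum of $|\xi(K)|$ over intervals $K\subseteq J$, and put $Y_J=\mathrm{osc}(J)^2/|J|$. Also put

$$D_J=\sum_{t\in J}\Big[\eta\,\xi_t(c_J-y_t)-\frac{\eta^2}8(c_J-y_t)^2\Big],$$

with $D_J=0$ if $J$ starts at time 1.

For a block $L$ preceding a block $R$, let $S(k)$ be the sum of the first $k$ values of $\xi$ in $L$. Define

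$$\Psi(L,R)=\max_\alpha\Big|\sum_{t\in R}\xi_t\,S(\alpha_t)\Big|,$$

where $\alpha$ ranges over nondecreasing sequences in $\{0,\dots,|L|\}$.

**Lemma A.3.**

$$\mathrm{Reg}\lesssim V+\sum_{\text{cells }J}\big(Y_J+(D_J)_+\big)+\sum_{\text{pairs}}\frac{\Psi(L,R)}{d(L,R)}.$$

*Proof.* We use summation by parts in the following form, where $K$ ranges over intervals and $\mathrm{TV}$ is total variation:

$$\Big|\sum_tb_tw_t\Big|\le\big(|w_{\rm first}|+\mathrm{TV}(w)\big)\max_K\Big|\sum_{t\in K}b_t\Big|.\tag{A.3}$$

*Step 1: averages of $\xi$.* Let $f$ equal $\mathrm{osc}(J)/|J|$ on each cell $J$, so that $\|f\|_2^2=\sum_JY_J$. Let $f^*(s)$ be the largest average of $f$ over an interval containing $s$. The Hardy–Littlewood inequality [7] states that $\|f^*\|_2\lesssim\|f\|_2$.

By Lemma A.2(3), $|\xi(W)|/|W|\le4f^*(s)$ whenever $s$ is in the window $W$ or adjacent to it. Each item takes part in at most two operations. Also $R^-\subseteq W_r$ when $r$ is the first time of a free cell $R$. Therefore

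$$\sum_oq(o)^2+\sum_{R\text{ free}}|R|\,q_r^2\lesssim\sum_JY_J.\tag{A.4}$$

In particular, this bounds the last sum in (A.1).

*Step 2: the average of $y$ moves little.* Fix a free cell $R$ with length $\ell$ and first time $r$. Consider the operations from the first addition in $R^-$ to the last addition in $R$. Let $E_R$ be their total energy. Lemmas A.1 and A.2(2) give $\sum_RE_R\le12B$.

All windows involved have size above $3\ell$. An operation changes the reciprocal of the size by $1/(n(o)(n(o)-1))$. The additions lower it by at most $2/(9\ell)$ in total. So the drops raise it by at most $2/(9\ell)+1/(3\ell)$, and

$$\sum_o\frac1{n(o)(n(o)-1)}\le\frac1\ell.\tag{A.5}$$

By (A.2) and Cauchy–Schwarz, $\mathrm{TV}(p)\le\sqrt{E_R/\ell}$ on $R^-\cup R$. Hence $\sum_{t\in R^-\cup R}(y_t-p_r)^2\le6E_R$. Since $c_R$ is the average of $y$ over $R^-$,

$$\ell\,(c_R-p_r)^2\le6E_R,\qquad\sum_{t\in R}(c_R-y_t)^2\le12E_R.\tag{A.6}$$

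*Step 3: splitting the prediction.* For $t\in R$, let $u_t$ be the sum of $\pm\xi_{s(o)}/n(o)$ over the operations leading from $W_r$ to $W_t$. Define $w_t$ by

$$m_t-y_t=(c_R-y_t)+w_t+u_t.$$

For the first term, (A.6) gives

$$2\sum_{t\in R}\xi_t(c_R-y_t)\le\frac{2D_R}\eta+\frac{E_R}{48}.$$

For the second, let $F_R$ be $\ell q_r^2$ plus the sum of $q(o)^2$ over the operations between times of $R$. By (A.2), (A.5) and (A.6), we have $|w_r|+\mathrm{TV}(w)\lesssim\sqrt{(E_R+F_R)/\ell}$. So (A.3) gives

$$2\sum_{t\in R}\xi_tw_t\le\frac{E_R}{48}+O(Y_R+F_R).$$

*Step 4: additions in $u_t$.* Their contribution to $\sum_{t\in R}\xi_tu_t$ is $\sum_{s\in R}b_s/(n_s+1)$, where $b_s=\xi_s\,\xi(\{t\in R:t>s\})$. We have

$$2b_s=\xi(\{t\in R:t\ge s\})^2-\xi(\{t\in R:t>s\})^2-\xi_s^2.$$

So interval sums of $b$ are at most $\mathrm{osc}(R)^2+\ell$ in absolute value. By (A.3) and (A.5), the contribution is $O(Y_R+1)$.

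*Step 5: drops in $u_t$.* Fix a pair $(L,R)$ and write $d=d(L,R)$. The drops from $L$ contribute $-\sum_ob_{s(o)}/n(o)$, where now $b_s=\xi_s\,\xi(\{t\in R:a_t>s\})$.

An interval sum of $b$ has the form $\sum_t\xi_t(S(\alpha_t)-S(k))$, with $\alpha$ nondecreasing and $k$ constant. It is therefore at most $2\Psi(L,R)$ in absolute value.

A window of size $n$ running from $L$ to $R$ during these drops has $|L|\le n/2$ and $|R|\le n/3$. So $n\ge d/2$. At most $d$ operations separate the first and last of these drops. The weights $1/n(o)$ thus have size and total variation $O(1/d)$. By (A.3), the contribution is $O(\Psi(L,R)/d)$.

Now insert these bounds in (A.1). Each cell that is not free contributes at most 2. The energy terms total at most $\sum_RE_R/24\le B/2$, which cancels the negative term. The $F_R$ are bounded by (A.4). ∎

## B Appendix: Proof of Theorem 3.1

Rounding the data to multiples of $1/T$ changes every regret by $O(1)$, so we may assume a finite alphabet. Deterministic forecasters then form a finite-dimensional cube.

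For each $x$, the quantity $\max_a[\mathrm{Reg}(a)-C\psi(V(a))]$ is convex and continuous on this cube. By the minimax theorem, it suffices to show that for every probability law of $x$, some forecaster has

$$\mathbb E\max_a\big[\mathrm{Reg}(a)-C\psi(V(a))\big]\lesssim\ln(eT).\tag{B.1}$$

Indeed, the right side is $O(\psi(V))$ for every policy.

Fix a law and take $y_t=\mathbb E[x_t\mid x_1,\dots,x_{t-1}]$. Write $\mathbb E_J$ for expectation given the data before a block $J$. By Hoeffding's lemma, $e^{h\xi_t-h^2/8}$ has conditional mean at most 1 for every $h$ determined by the past. Together with the maximal Azuma–Hoeffding inequality, this gives

$$\mathbb E_Je^{D_J}\le1,\qquad\mathbb E_Je^{Y_J/4}\le3,\qquad\mathbb E_Je^{\zeta(h)^2}\le3.\tag{B.2}$$

Here $\zeta(h)=|\sum_{t\in J}\xi_th_t|/\|h\|_2$ for a vector $h$ determined before $J$, and $\zeta(0)=0$. The tail bounds used are $\Pr[Y_J>v]\le2e^{-v/2}$ and $\Pr[\zeta^2>v]\le2e^{-2v}$.

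### B.1 The staircase lemma

**Lemma B.1.** *Let $\lambda_L=\ln(e|L|)$ for each block $L$. There is a variable $X_L\ge0$, determined by the end of $L$, with $\mathbb E_Le^{X_L}\lesssim\lambda_L$. For each later block $R$ there is also $z_{L,R}\ge0$, determined by the end of $R$, with $\mathbb E_Re^{z_{L,R}^2}\le7$, such that*

$$\Psi(L,R)\lesssim\sqrt{|L||R|}\;\sqrt{\lambda_L^{1/2}+X_L}\;\big(\lambda_L^{1/2}+z_{L,R}\big).$$

*Proof.* Write $\lambda=\lambda_L$ and $\theta_*=\sqrt{|L||R|}$. Let $\delta$ be the largest power of two not exceeding $\lambda^{-1/2}/4$.

*Step 1: regularity of $S$.* Extend $S$ to $[0,|L|]$ by linear interpolation. For a real subinterval $J$, let $\mathrm{osc}(J)$ be the oscillation of $S$ on $J$, and let $Y_J=\mathrm{osc}(J)^2/|J|$. This agrees with the earlier definition, and $Y_J\le1$ if $|J|\le1$.

For a dyadic interval $K\subseteq[0,|L|]$ of length at least 1, let $U_K$ be the sum of $Y_J$ over its $1/\delta$ equal pieces. Put $X'_K=U_K/4-(\ln3)/\delta$. Then $\mathbb E_Le^{X'_K}\le1$ by (B.2). Define

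$$e^{X_L}=1+\sum_K\frac{|K|}{|L|}\big(e^{X'_K}+e^{Y_K/4}\big).$$

Its conditional mean is $O(\lambda)$.

An interval with integer ends and length $A\ge1$ is covered by at most three dyadic intervals of length in $(A/2,A]$. Call these its *cover*. Consider a family of such intervals $K_i$ with disjoint interiors. Each dyadic interval belongs to at most two of their covers, and the covers have total length at most $3|L|$. Jensen's inequality for $e^{Y_K/4}$, with weights $|K|/(3|L|)$, gives

$$\sum_i\mathrm{osc}(K_i)^2\lesssim|L|\,X_L.\tag{B.3}$$

*Step 2: rectangles.* Fix a staircase $\alpha$. Reset its first value to 0, which changes the sum by at most $\mathrm{osc}(L)\lesssim\theta_*\sqrt{X_L}$. Give it the value $|L|$ at the time just after $R$.

A block $I=[u,v)\subseteq R$ has *range* $[\alpha_u,\alpha_v]$, of length $A_I$. Put $\theta_I=\sqrt{A_I|I|}$. Call $I$ *internal* if $A_I>0$ and $|I|>1/\delta$. The maximal blocks that are not internal are the *leaves*.

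For an internal $I$ with halves $I_1,I_2$, define

$$\Delta_I=\frac{|A_{I_1}-A_{I_2}|}{A_I},\qquad k_I=1+\frac{\Delta_I}\delta.$$

Let $\chi_I$ be the largest $(X'_K)_+$ over the cover of the range of $I$.

Among the internal blocks of one length $b$, we have $\sum A_I\le|L|$ and $\sum A_Ie^{\chi_I}\lesssim|L|e^{X_L}$. Their total length is at most $\min(|R|,|L|b)$, because each has $A_I\ge1$. Applying Cauchy–Schwarz at each length and summing over lengths gives

$$\sum_I\theta_I\lesssim\lambda\theta_*,\qquad\sum_I\theta_Ie^{(\chi_I-X_L)/2}\lesssim\lambda\theta_*.\tag{B.4}$$

Here and below, sums over $I$ run over internal blocks.

Next, $\frac12(\sqrt{1+\Delta}+\sqrt{1-\Delta})\le1-\Delta^2/8$. Hence $\theta_I-\theta_{I_1}-\theta_{I_2}\ge\theta_I\Delta_I^2/8$. Telescoping gives $\sum_I\theta_I\Delta_I^2\le8\theta_*$, and so

$$\sum_I\theta_Ik_I^2\lesssim\lambda\theta_*.\tag{B.5}$$

Since $k_I\le2/\delta$, we also have

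$$\delta k_I^2\chi_I\le k_I^2(1+\delta X_L)+\frac4\delta\Big(\chi_I-X_L-\frac1\delta\Big)_+\lesssim k_I^2(1+\delta X_L)+e^{(\chi_I-X_L)/2}.$$

With (B.4) and (B.5), this yields

$$\sum_I\theta_Ik_I^2(1+\delta\chi_I)\lesssim\lambda\theta_*(1+\delta X_L).\tag{B.6}$$

*Step 3: lines.* If $A_I>0$, let $\gamma_I$ be $\delta$ times the largest power of two not exceeding $A_I$. Round $\alpha_u$ up and $\alpha_v$ down to multiples of $\gamma_I$. Let $\pi_I$ be the affine function taking these values at $u$ and $v$. It stays in the range of $I$ and rises by at least $A_I/2$. If $A_I=0$, let $\pi_I$ be the constant $\alpha_u$.

For an internal $I$, replacing $\pi_I$ by the lines of its halves moves each value by at most $2k_I\gamma_I$. Let $h^I_t$ be the resulting change in $S(\pi(t))$ for $t\in I$, and let $h^I_t=0$ elsewhere.

Cut the cover of the range into pieces of length $\gamma_I$. Each $|h_t^I|$ is at most the sum of the oscillations of $O(k_I)$ pieces near $\pi_I(t)$. The line $\pi_I$ spends $O(\delta|I|)$ time steps in each piece, because $|I|>1/\delta$. So each piece occurs for $O(k_I\delta|I|)$ values of $t$. Summing over the intervals $K$ of the cover,

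$$\|h^I\|_2^2\lesssim k_I^2\,\delta|I|\,\gamma_I\sum_KU_K\lesssim\delta\,\theta_I^2k_I^2(1+\delta\chi_I).\tag{B.7}$$

On a leaf $I$, replacing $\pi_I$ by $\alpha$ changes $\sum_t\xi_tS(\pi(t))$ by at most $|I|$ times the oscillation of the range. Leaves with a nontrivial range have $|I|\le1/\delta$. By Cauchy–Schwarz and (B.3), all leaves together contribute $O(\theta_*\sqrt{X_L/\delta})$, which is within the claimed bound.

*Step 4: coding.* Given $\pi_I$ and $\gamma_I$, the corresponding data for the halves of $I$ have a prefix-free description of $O(k_I^2)$ bits.

* If $\Delta_I\le1/2$, the new grid sizes lie in $\{\gamma_I,\gamma_I/2,\gamma_I/4\}$. Each new end value is within $O(k_I)$ grid steps of $\pi_I$.
* If $\Delta_I>1/2$, then $k_I^2\gtrsim\lambda$, and we write all the data in full using $O(\lambda)$ bits.

The root data $\pi_R$ and $\gamma_R$ do not depend on $\alpha$.

Put $\vartheta_j=\theta_*2^{-j/2}$. An internal $I$ has *class* $j$ if $\vartheta_{j+1}<\theta_I\le\vartheta_j$. Passing to a half divides $\theta$ by at least $\sqrt2$. So classes increase strictly down the tree, and blocks of one class are disjoint.

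Let $h^{(j)}$ be the sum of $h^I$ over class $j$. To describe it, traverse the tree from the root. Label each block reached as "class below $j$", "class $j$" or "stop". In the first two cases, append the description of its halves. This is a prefix-free code, and the code word together with $S$ determines $h^{(j)}$. Its length satisfies

$$b_j\lesssim1+\sum_{\text{class of }I\,\le\,j}k_I^2.$$

By (B.5), $\sum_j\vartheta_jb_j\lesssim\lambda\theta_*$. By (B.6) and (B.7),

$$\sum_j\frac{\|h^{(j)}\|_2^2}{\vartheta_j}\lesssim\delta\lambda\theta_*(1+\delta X_L)\lesssim\theta_*\big(\lambda^{1/2}+X_L\big).$$

*Step 5: chaining.* Let $h^{\rm root}_t=S(\pi_R(t))$. Define $z=z_{L,R}$ by

$$e^{z^2}=1+e^{\zeta(h^{\rm root})^2}+\sum2^{-b}e^{\zeta(h)^2}.$$

The sum runs over all code words, with $b$ the length of the word and $h$ the vector it describes. Kraft's inequality and (B.2) give $\mathbb E_Re^{z^2}\le7$.

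By construction, $\zeta(h^{\rm root})\le z$ and $\zeta(h^{(j)})\le z+\sqrt{b_j}$. The root line contributes $O(\theta_*\sqrt{X_L}\,z)$, by (B.3). The refinements contribute at most

$$\sum_j\|h^{(j)}\|_2\big(z+\sqrt{b_j}\big)\le\Big(\sum_j\frac{\|h^{(j)}\|_2^2}{\vartheta_j}\Big)^{1/2}\Big(\sum_j\vartheta_j\big(z+\sqrt{b_j}\big)^2\Big)^{1/2}.$$

This is $O\big(\theta_*\sqrt{\lambda^{1/2}+X_L}\,(z+\sqrt\lambda)\big)$. Neither $X_L$ nor $z$ depends on $\alpha$, so the lemma follows. ∎

### B.2 Summing over cells

Fix a policy and put $G_L=\lambda_L^{1/2}+X_L$. By Lemma B.1, a pair contributes

$$\frac{\Psi(L,R)}{d(L,R)}\lesssim\sqrt{\omega\,G_L\lambda_L}+\sqrt{\omega\,G_L}\;z_{L,R}.$$

By Lemma A.2(4), the first terms sum to $O(\sum_L\sqrt{G_L\lambda_L})$.

In the ordered list, every pair is the first with its $L$ or the first with its $R$. Bound the second term by $G_L+\omega z^2$ in the former case, and by $\omega G_L+z^2$ otherwise. The second terms then sum to $O(\sum_LG_L+\sum_RZ_R)$, where

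$$Z_R=\frac12\sum_{L\text{ paired with }R}\big(\omega(L,R)+\mathbf 1[L\text{ is the first partner of }R]\big)\,z_{L,R}^2.$$

The weights in $Z_R$ total at most 1, so $\mathbb E_Re^{Z_R}\le7$ by convexity.

We now control these sums for all policies at once. Call the cells and pairs of a policy its *structure*. There are at most $4^N$ dyadic partitions with $N$ cells. The pairs form a subset of a monotone path in an $N\times N$ grid, which gives at most $16^N$ choices. So at most $64^N$ structures have $N$ cells.

For a cell $J$ of a fixed structure, let $H_J$ be the average of

$$Y_J/4,\qquad(D_J)_+,\qquad(X_J-\ln\lambda_J)_+,\qquad Z_J.$$

It is determined by the end of $J$, and $\mathbb E_Je^{H_J}\le C_0$ for an absolute constant $C_0$. Conditioning on one cell at a time gives $\mathbb E\exp(\sum_JH_J)\le C_0^N$. Hence

$$\Lambda=\ln\Big(1+\sum_{\text{structures}}(128C_0)^{-N}\exp\sum_JH_J\Big)$$

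has $\mathbb E\Lambda\le\ln2$, and every structure satisfies $\sum_JH_J\lesssim N+\Lambda$.

Let $\bar\lambda=\ln(eT/N)$. Concavity gives $\sum_J\lambda_J\le N\bar\lambda$ and $\sum_J\lambda_J^{1/2}\le N\bar\lambda^{1/2}$. Thus $\sum_JG_J\lesssim N\bar\lambda^{1/2}+\Lambda$. By Cauchy–Schwarz,

$$\sum_J\sqrt{G_J\lambda_J}\lesssim N\bar\lambda^{3/4}+\Lambda\bar\lambda.$$

Since $N\le T$ and $N\lesssim V$, Lemma A.3 gives

$$\mathrm{Reg}(a)\lesssim\psi(V(a))+\Lambda\ln(eT)$$

for all policies simultaneously. This proves (B.1). ∎

## C Appendix: Proof of Theorem 3.2

**Part 1.** At most $1+\log_2t$ blocks are active at time $t$. For each length we keep three capitals, and the sums of $y$ over the current and preceding blocks. We also keep the sum of all forecasts. One evaluation of $g$ thus costs $O(\log t)$.

Hoeffding's lemma gives $y\,g(y,1)+(1-y)\,g(y,0)\le1$. So both $g(y,0)$ and $g(y,1)$ are at most 1 at the point chosen in line 3 or 4. If neither line applies, then $g(y,1)-g(y,0)$ changes sign on $[0,1]$, and both values are at most 1 at any root.

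The function $\ln g$ is $O(\sqrt{\ln t})$-Lipschitz in $y$. So line 5 ends after $O(\log t)$ bisection steps.

**Part 2.** Since $g$ is convex in $x$, we have $g(y_t,x_t)\le1+t^{-2}$. The initial capital of all tests together is at most $3\sum_vv^{-2}<6$, and $\prod_t(1+t^{-2})<4$. So no capital ever exceeds 24.

For every completed block $J$ not starting at time 1, it follows that

$$|\xi(J)|\le\tfrac98\sqrt{\tau_J|J|},\qquad D_J\le\tau_J.$$

Apart from time 1, any interval is a disjoint union of such blocks, with at most two of each length. Hence $|\xi(K)|\lesssim\sqrt{|K|\ln T}$ for every interval $K\subseteq[1,T]$. In particular, $Y_J\lesssim\ln T$.

To bound $\Psi(L,R)$, let $r$ be the first time of $R$. For each block $I\subseteq R$ of length above one, let $I_2$ be its second half. Let $u$ and $u'$ be the first times of $I$ and $I_2$. Then

$$\sum_{t\in R}\xi_tS(\alpha_t)=\xi(R)\,S(\alpha_r)+\sum_I\xi(I_2)\big(S(\alpha_{u'})-S(\alpha_u)\big).$$

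By Cauchy–Schwarz, the blocks of each length contribute $O(\sqrt{|L||R|}\ln T)$. So $\Psi(L,R)/d(L,R)\lesssim\ln^2T$. There are at most $2N\lesssim V$ pairs, and Lemma A.3 completes the proof. ∎

## D Appendix: Proof of Theorem 4.1

**Lemma D.1.** *There are an even integer $Q$ and a constant $c>0$ with the following property. Let $k\ge1$ and $w=Q^{2k}$. Let $\varepsilon_i,\varepsilon'_s$, for $1\le i,s\le w$, be independent fair signs, and fix weights $\kappa_{si}\in[1/3,1]$. For nondecreasing $\alpha:[0,w]\to[0,w]$, put*

$$X(\alpha)=\sum_i\sum_{s>\alpha(i)}\kappa_{si}\,\varepsilon_i\varepsilon'_s.$$

*Then $\mathbb E\max_\alpha X(\alpha)\ge c\,w\,k^{3/4}$.*

*Proof.* Let $\delta=1/(4\sqrt k)$. We improve the diagonal $\alpha(i)=i$ recursively. A *segment* of depth $j$ is an affine piece over a time interval of length $b=w/Q^j$. We define its gain $\Gamma$ as follows.

If $j=k$, or if its slope $\sigma$ has $|\sigma-1|>1/2$, we leave the segment unchanged and set $\Gamma=0$.

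Otherwise, consider the two paths with the same ends that have slope $\sigma\pm\delta$ on the first half and $\sigma\mp\delta$ on the second. Let $X^\pm$ be the resulting changes in $X$. Cut each path into $Q$ segments of depth $j+1$, and let $Z^\pm$ be the sums of their gains. Put

$$U^\pm=X^\pm+Z^\pm,\qquad\Gamma=\max(U^+,U^-).$$

All slopes stay positive. So $X(\text{diagonal})+\Gamma(\text{diagonal})$ is the value of $X$ at some admissible path.

The gain of a segment depends only on the signs indexed by its time interval and its range, both taken open on the left. Each of $Z^+$ and $Z^-$ is therefore a sum of $Q$ independent terms.

For $Q\ge32$ we have $\delta b\ge8$ at all depths below $k$. Each of $X^\pm$ then has between $\delta b^2/8$ and $\delta b^2$ terms, and the two use different index pairs. Khintchine's inequality for bilinear forms says that such a form has mean absolute value at least a constant times its standard deviation. Thus, for an absolute $c_0>0$,

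$$\mathrm{sd}(X^\pm)\le\sqrt\delta\,b,\qquad\mathbb E|X^+-X^-|\ge c_0\sqrt\delta\,b.$$

We claim that $\mathrm{sd}(\Gamma)\le3\sqrt\delta\,b$. By induction and independence, $\mathrm{sd}(Z^\pm)\le3\sqrt\delta\,b/\sqrt Q\le\sqrt\delta\,b$. Hence

$$\mathrm{Var}\,\Gamma\le\mathrm{Var}\,U^++\mathrm{Var}\,U^-\le8\delta b^2,$$

which proves the claim.

The variable $X^+-X^-$ is symmetric, so adding a constant cannot lower its mean absolute value. For $Q$ large enough,

$$\mathbb E|U^+-U^-|\ge\Big(c_0-\frac6{\sqrt Q}\Big)\sqrt\delta\,b\ge\frac{c_0}2\sqrt\delta\,b.$$

It follows that

$$\mathbb E\Gamma\ge\frac{\mathbb EZ^++\mathbb EZ^-}2+\frac{c_0}4\sqrt\delta\,b.$$

Unroll this inequality by choosing a sign and a subsegment uniformly at each depth. The slope then performs a simple random walk with step $\delta$. By Kolmogorov's inequality, it stays within $1/2$ of 1 for $k$ steps with probability at least $1-4k\delta^2=3/4$. So

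$$\mathbb E\Gamma(\text{diagonal})\ge\frac{3c_0}{16}\,k\sqrt\delta\,w.$$

Since $\mathbb EX(\text{diagonal})=0$, the lemma follows. ∎

*Proof of Theorem 4.1.* Write $x_t=(1+\varepsilon_t)/2$, and let $\mu_t$ be the average of $\varepsilon$ over $W_t$. Every forecaster has expected loss at least $1/4$ per step. Its expected regret against a policy is therefore at least

$$\frac14\,\mathbb E\sum_t\big(2\varepsilon_t\mu_t-\mu_t^2\big).\tag{D.1}$$

Fix $w=Q^{2k}$. The policy keeps everything up to time $2w$. Then, for each complete block $\{u+1,\dots,u+w\}$ with $u=2w,3w,\dots$, it sets

$$a_{u+i}=u-2w+1+\alpha_i.$$

Here $\alpha_i\in\{0,\dots,w\}$ is nondecreasing and is chosen separately for each block. In a final incomplete block, we use the same formula with $\alpha=0$.

This is a valid policy, with turnover at most $2+\ln T+T/w$. Outside the complete blocks the windows are deterministic, and those times contribute at least $-\ln T-3$ to the expectation in (D.1).

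Consider one complete block. Let $\varepsilon'_s=\varepsilon_{u-2w+s}$ for $1\le s\le w$, and define

$$A(\alpha)=\sum_{s>\alpha}\varepsilon'_s,\qquad M_i=\sum_{t=u-w+1}^{u+i-1}\varepsilon_t,\qquad f_i(s)=\frac1{2w+i-1-s}.$$

Then $\mu_{u+i}=(A(\alpha_i)+M_i)f_i(\alpha_i)$. Summation by parts gives

$$\mu_{u+i}=\sum_{s>\alpha_i}\varepsilon'_sf_i(s)+M_if_i(\alpha_i)-r_i(\alpha_i),$$

where $r_i(\alpha)=\sum_{s>\alpha}A(s-1)\big(f_i(s)-f_i(s-1)\big)$.

Let $A^*=\max|A|$. Three terms have expected maximum $O(1)$ over all $\alpha$, by Doob's inequality.

* The sum $\sum_i\mu_{u+i}^2$ is at most $(A^*+\max_i|M_i|)^2/w$.
* In $\sum_i\varepsilon_{u+i}M_if_i(\alpha_i)$, the weights $f_i(\alpha_i)$ have size and total variation $O(1/w)$. The martingale $\sum_i\varepsilon_{u+i}M_i$ has expected maximum $O(w)$. Apply (A.3).
* In $\sum_i\varepsilon_{u+i}r_i(\alpha_i)$, we have $|r_i(\alpha)|\lesssim A^*/w$, and a unit change of $i$ or $\alpha$ changes $r_i(\alpha)$ by $O(A^*/w^2)$. Apply (A.3) again.

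The remaining term is $2X(\alpha)/w$, with $\kappa_{si}=wf_i(s)\in[1/3,1]$. Rounding a real path down to integers does not change $X$. By Lemma D.1, the best $\alpha$ makes the block contribute at least $2ck^{3/4}-O(1)$ to the expectation in (D.1). This is $\Omega(\ln^{3/4}w)$ once $w$ exceeds an absolute constant $w_1$.

Suppose first that $V\le T/w_1$. Take $w$ to be the smallest power of $Q^2$ that is at least $2T/V$. If $C_1$ is large enough, the turnover is at most $V$, there are $\Omega(V)$ complete blocks, and their contribution dominates $\ln T+3$. The expected regret is then $\Omega(\psi(V))$.

If $V>T/w_1$, apply the previous case with $T/w_1$ in place of $V$, which is allowed for $T\ge T_0$. It gives regret $\Omega(T)$, and $\psi(V)\le T$. ∎
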